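# The Price of Not Knowing the Prior Under Perfect Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curator releases a random variable $U$ so as to maximize $I(Y;U)$, while keeping $U$ independent of the private data $X$. Whether a mapping meets this constraint is determined by $p_{Y|X}$ alone. Rassouli and Gündüz observed that, for certain small alphabets, so is the optimal mapping. This paper asks how much utility is lost in general by a curator who knows $p_{Y|X}$ but not $p_X$. When the curator observes $(X,Y)$, the worst-case loss is shown to be exactly one nat. When the curator observes only $Y$ and $X$ takes $n$ values, it is $\omega-O(n^{-2/3}\log^2 n)$ nats, where $\omega e^{\omega+1}=n-1$; this equals $\log n-\log\log n-1+o(1)$. In the latter setting, an ambiguity between just two priors can already cost $\frac12\log n-o(1)$, and the fraction of the optimal utility that can be guaranteed is of order $1/n$.

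## I. Introduction

Suppose that Alice holds the result $Y$ of a medical test, and would like to tell Bob as much about it as possible without revealing anything about an underlying condition $X$. She knows how the test responds to each condition. She does not know how prevalent the conditions are. This does not endanger her privacy, since she can check that her message $U$ has the same distribution under every condition. It may, however, prevent her from choosing the most informative message. We study the size of this effect.

Formally, let $\mathcal X,\mathcal Y$ be finite, and let the channel $W=p_{Y|X}$ be given. A mapping $K=p_{U|XY}$, with $\mathcal U$ finite, is called *private* if $\sum_yW(y|x)K(u|x,y)$ does not depend on $x$. For every prior $p=p_X$ of full support, this is the perfect privacy condition $I(X;U)=0$. Let $J(p,K)$ denote the resulting utility $I(Y;U)$. The optimal utilities in the *full data* and *public data* observation models are, respectively,

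$$G(p)\triangleq\max_{\text{private }K=p_{U|XY}}J(p,K),\qquad g(p)\triangleq\max_{\text{private }K=p_{U|Y}}J(p,K).$$

For $p$ of full support, these are the quantities $G_0(X,Y)$ and $g_0(X,Y)$ of [1]. We define the *price of $p_X$-invariance* in the two models as

$$\Delta(W)\triangleq\inf_{\text{private }p_{U|XY}}\ \sup_p\,[G(p)-J(p,K)],\qquad \delta(W)\triangleq\inf_{\text{private }p_{U|Y}}\ \sup_p\,[g(p)-J(p,K)],\tag{1}$$

where $p$ ranges over the priors of full support. The suprema of these prices over all channels with $|\mathcal X|\le n$ are denoted by $\Delta_n$ and $\delta_n$.

Perfect privacy with a known joint distribution is studied in [1]–[5]. The present question comes from [1], where the optimal full data mapping is shown to be $p_X$-invariant when $|\mathcal X|=2$ or $(|\mathcal X|,|\mathcal Y|)=(3,2)$, and a footnote states that this fails in general. It is also proved there that $G$ and $g$ are convex in $p$. In [6], the attainability of the utility $H(Y|X)$ is shown to depend only on the channel. The effect of small errors in an estimated distribution is analyzed in [7], and mechanisms that are optimal for all priors under differential privacy are considered in [8].

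The closest quantitative results come from channel simulation. Building on [9], it is shown in [10]–[12] that rejection sampling and the Poisson functional representation minimize $H(Y|U)$ to within one nat. Both can be run without the prior, so these works imply $\Delta(W)\le1$. They give no converse for (1): an example on which the lower bound of [9] is loose penalizes the informed curator as well. In the public data model, the support bound of [2] implies $\delta_n\le\log n$. We are not aware of an earlier quantitative lower bound in either model.

The contributions of this paper are as follows.

- In the full data model, $\Delta_n\to1$ at a polynomial rate. Hence, no $p_X$-invariant scheme has a better universal guarantee than those in [10]–[12].
- In the public data model, $\delta(W)$ equals the largest Jensen gap of the convex function $g$.
- The worst-case price $\delta_n$ is unbounded, and is determined up to a polynomially small error.
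- If the prior is known to be one of $m$ candidates, the worst-case public data price is $(1-\frac1m)\log\frac n{m-1}+o(1)$.
- A single public data mapping can always secure the fraction $1/n$ of the optimal utility, which is tight up to a constant factor.

**Notations.** Logarithms are natural, and information is measured in nats. We write $[n]\triangleq\{1,\dots,n\}$ and $(t)^+\triangleq\max\{t,0\}$, and set $0\log0\triangleq0$. The binary entropy function is $H_b$, and $e_x$ is the point mass at $x$. Output symbols that have probability zero under every input are discarded.

## II. Preliminaries

**Remark 1.** The suprema in (1) may be taken over the closed simplex, with privacy still required for every $x\in\mathcal X$. Indeed, for a private $K$, neither $p_U$ nor $p_{Y|XU}$ depends on $p$, and

$$J(p,K)=H\Big(\sum_xp(x)W(\cdot|x)\Big)-\sum_up_U(u)\,H\Big(\sum_xp(x)p_{Y|XU}(\cdot|x,u)\Big).\tag{2}$$

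Entropy is uniformly continuous on the pmfs on $\mathcal Y$. Hence, the functions $J(\cdot,K)$ are equicontinuous, and $G$ and $g$ are continuous.

We need two standard reductions (cf. [2], [6]), in a form that holds for all priors at once.

**Definition 1.** A *representation* of $W$ is a random function $F:\mathcal X\to\mathcal Y$, independent of $X$, such that $F(x)\sim W(\cdot|x)$ for all $x$.

**Lemma 1.** Every representation $F$ yields a private mapping with $H(Y|U)=H(F(X)|F)$ for all $p$. Conversely, for every private mapping there is a representation $F$ with $H(Y|U)\ge H(F(X)|F)$ for all $p$.

*Proof.* For the first claim, take $K(f|x,y)=\Pr\{F=f\,|\,F(x)=y\}$. For the second, draw $U\sim p_U$, and then draw $F(x)\sim p_{Y|XU}(\cdot|x,U)$ independently for each $x$. The inequality follows by applying the concavity of entropy to the last sum in (2). ∎

For the public data model, define the polytope

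$$\mathcal V\triangleq\Big\{v\in[0,\infty)^{\mathcal Y}\ \Big|\ \sum_yW(y|x)v(y)=1,\ \forall x\in\mathcal X\Big\}.$$

**Lemma 2.** Private mappings $p_{U|Y}$ correspond to finitely supported random vectors $V\in\mathcal V$ with $\mathbb EV=\mathbf 1$. If $q$ is the pmf of $Y$ under $p$, then the posterior of $Y$ is the pointwise product $qV$, and

$$J(p,K)=\sum_yq(y)\,\mathbb E[V(y)\log V(y)].\tag{3}$$

In particular, $J$ is linear in $p$. Moreover, every private mapping is dominated, simultaneously for all $p$, by a *vertex mapping*, i.e., one in which $V$ is always a vertex of $\mathcal V$. A vertex has at most $\operatorname{rank}(W)$ non-zero coordinates.

*Proof.* The correspondence is $K(u|y)=p_U(u)v_u(y)$ with $V=v_U$, and (3) follows. Splitting each value of $V$ into vertices with the same mean does not decrease any $\mathbb E[V(y)\log V(y)]$, by convexity. Finally, the vectors $W(y|\cdot)$, for $y$ in the support of a vertex, are linearly independent. ∎

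## III. Full data observation model

The price is zero when $|\mathcal X|=2$ [1, Corollary 3.1], and when $|\mathcal Y|=2$ [9, Proposition 1], [11, Proposition 7]. It can be positive in the smallest remaining case.

**Example 1.** Let $\mathcal X=\mathcal Y=[3]$, and let $W(\cdot|x)$ be uniform on $[3]\setminus\{x\}$, as in [6, Example 1]. We claim that $\Delta(W)=\frac16\log2$.

For a representation $F$, let $\alpha_i$ be the probability that $F$ agrees on the two inputs other than $i$. Then $\alpha_i\le\frac12$ and $\sum_i\alpha_i\le1$. With $h_i\triangleq H_b(p(i))\le H(p)$, we have

$$H(F(X)|F)=\sum_i\alpha_ih_i+\Big(1-\sum_i\alpha_i\Big)H(p).$$

Taking $(F(1),F(2),F(3))$ uniform on $\{(2,1,2),(3,3,1)\}$ gives $\alpha=(0,\frac12,\frac12)$. Hence, if $h_1$ is the largest of the $h_i$, the minimum is $(h_2+h_3)/2$.

Symmetrizing gives $\alpha=(\frac13,\frac13,\frac13)$. Its loss is $(2h_1-h_2-h_3)/6\le\frac16\log2$, since $h_1\le h_2+h_3$ [1, Lemma 3]. Conversely, every $F$ has some $\alpha_i\le\frac13$, and then loses at least $\frac16\log2$ under the uniform prior on the other two inputs.

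The main result of this section is the following.

**Theorem 1.** We have

$$1-O\big(n^{-1/8}\log^3n\big)\le\Delta_n\le1-\frac1{2n}.\tag{4}$$

In particular, $\sup_W\Delta(W)$ is exactly one nat.

The upper bound is the argument of [10] with one additional use of Jensen's inequality, and is given in Appendix A. The new part is the lower bound. It uses a channel in which $Y$ is uniform on a set $S_X$. Under each of several priors, almost all the sets are transversals of a partition of $\mathcal Y$, which an informed curator can exploit. Under the average of these priors, the sets behave like random sets. This is in the spirit of the partition systems of Feige [13].

Let $Q$ be a prime and $\mathcal Y\triangleq\mathbb F_Q^3$. Let $\mathcal L$ and $\mathcal H$ be the sets of one- and two-dimensional linear subspaces, called lines and planes. Both have size $D\triangleq Q^2+Q+1$. Each plane contains $Q+1$ lines, each line lies in $Q+1$ planes, and two distinct lines lie in exactly one plane.

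For each $L\in\mathcal L$, fix a vector $a_L\notin L$, and vectors $z_{L,j,t}\in L$ for $j\in[Q^3]$ and $t\in\mathbb F_Q$. Let $\mathcal X\triangleq\mathcal L\times[Q^3]\times\mathbb F_Q^3$. For $x=(L,j,b)$, let $W(\cdot|x)$ be uniform on the $Q$-element set

$$S_x\triangleq\{b+ta_L+z_{L,j,t}\ |\ t\in\mathbb F_Q\}.$$

**Lemma 3.** The vectors $z_{L,j,t}$ can be chosen such that, for $X$ uniform on $\mathcal X$ and every $B\subseteq\mathcal Y$,

$$\Pr\{S_X\cap B\ne\emptyset\}\le1-e^{-|B|/Q^2}+\varepsilon,\qquad\varepsilon\triangleq\frac{(1+\log Q)^2}Q.\tag{5}$$

*Proof.* See Appendix B. ∎

*Proof of the lower bound in Theorem 1.* Fix a choice satisfying (5). For $\theta\in\mathcal H$, let $p_\theta$ be uniform on $\{(L,j,b)\,|\,L\subset\theta\}$. Let $\Theta$ be uniform on $\mathcal H$, and let $X\sim p_\Theta$. Then $X$ is uniform on $\mathcal X$. Since $b$ is uniform, $H(Y)=3\log Q$ under every $p_\theta$.

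*The informed curator.* Given $\theta$, call $x=(L,j,b)$ good if $L\subset\theta$ and $a_L\notin\theta$. In that case, $S_x$ has exactly one point in each of the $Q$ cosets of $\theta$. Release the coset of $Y$ if $x$ is good, and an independent uniform coset otherwise. The release is uniform for every $x$, so this mapping is private.

If $\alpha_\theta$ is the $p_\theta$-probability that $X$ is not good, then $H(U|Y)\le H_b(\alpha_\theta)+\alpha_\theta\log Q$. Exactly one of the planes through $L$ contains $a_L$, so $\mathbb E\alpha_\Theta=1/(Q+1)$. By the concavity of $H_b$,

$$\mathbb E\,G(p_\Theta)\ge\log Q-O\Big(\frac{\log Q}Q\Big).\tag{6}$$

*The uninformed curator.* We show that every function $f$ with $f(x)\in S_x$ for all $x$ satisfies

$$H(f(X)|\Theta)\ge2\log Q+1-O\Big(\frac{\log^3Q}Q\Big).\tag{7}$$

Define $c_y(L)\triangleq Q^2\Pr\{f(X)=y\,|\,L\}$, where the conditioning is on the first coordinate of $X$. Since $\Pr\{y\in S_X|L\}=Q^{-2}$, we have $c_y(L)\in[0,1]$. Let $\bar c_y$ be the average of $c_y(L)$ over $\mathcal L$, and let $C_y$ be its average over the lines in $\Theta$. Thus, $C_y=Q^2\Pr\{f(X)=y|\Theta\}$ and $\mathbb EC_y=\bar c_y$. The incidence properties give

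$$\mathbb EC_y^2=\frac{Q\sum_Lc_y(L)^2+\big(\sum_Lc_y(L)\big)^2}{D(Q+1)^2}\le\frac{Q\bar c_y+D\bar c_y^2}{(Q+1)^2}\le\bar c_y\Big(\bar c_y+\frac1Q\Big).$$

Let $\psi(c)\triangleq c\log(c+1/Q)$. If $\bar c_y>0$, Jensen's inequality with the weights $C_y/\bar c_y$ gives

$$\mathbb E[C_y\log C_y]\le\bar c_y\log\frac{\mathbb EC_y^2}{\bar c_y}\le\psi(\bar c_y).$$

If $\bar c_y=0$, the first and last terms both vanish. Therefore,

$$H(f(X)|\Theta)=2\log Q-Q^{-2}\sum_y\mathbb E[C_y\log C_y]\ge2\log Q-Q^{-2}\sum_y\psi(\bar c_y).\tag{8}$$

We bound the last sum by majorization, as is done for a single prior in the proof of [12, Theorem 10]. For $s\in(0,1)$, let $B\triangleq\{y\,|\,\bar c_y>s\}$ and $\lambda\triangleq|B|/Q^2$. The event $f(X)\in B$ implies $S_X\cap B\ne\emptyset$. Hence, by (5),

$$Q^{-2}\sum_y(\bar c_y-s)^+=\Pr\{f(X)\in B\}-s\lambda\le\int_0^\lambda(e^{-u}-s)\,du+\varepsilon\le\int_0^\infty(e^{-u}-s)^+du+\varepsilon.\tag{9}$$

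For $c\in[0,1]$, we have

$$\psi(c)=c\,\psi'(0)+\int_0^1(c-s)^+\psi''(s)\,ds,$$

where $\psi''\ge0$ and $\int_0^1\psi''\le1+\log(Q+1)$. Also, $Q^{-2}\sum_y\bar c_y=1=\int_0^\infty e^{-u}du$. Integrating (9) against $\psi''$ thus gives

$$Q^{-2}\sum_y\psi(\bar c_y)\le\int_0^\infty\psi(e^{-u})\,du+\varepsilon\big(1+\log(Q+1)\big).$$

The integral on the right equals $\int_0^1\log(c+1/Q)\,dc=-1+O(Q^{-1}\log Q)$. With (8), this proves (7).

Now let $K$ be any private mapping, and let $F$ be the representation given by Lemma 1. Applying (7) to each realization of $F$, we get

$$\mathbb E\,J(p_\Theta,K)\le\log Q-1+O\Big(\frac{\log^3Q}Q\Big).$$

Comparing with (6), some $p_\theta$ makes $K$ lose at least $1-O(Q^{-1}\log^3Q)$. Finally, $|\mathcal X|=DQ^6\le2Q^8$, and for large $n$ Bertrand's postulate provides a prime $Q$ of order $n^{1/8}$ with $2Q^8\le n$. ∎

**Remark 2.** In terms of channel simulation, Theorem 1 states that if the functional representation is designed from the channel alone, the one-nat guarantee of [10]–[12] cannot be improved. This holds when the benchmark is the true optimum for each input distribution, rather than a lower bound on it.

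## IV. Public data observation

In this section, all mappings are of the form $p_{U|Y}$. For a finite set $\Pi$ of candidate priors, let $\delta(W,\Pi)$ be defined as in (1), with $p$ restricted to $\Pi$. The first result gives an operational meaning to the convexity of $g$ proved in [1, Theorem 4].

**Proposition 1.** For $\Pi=\{p_1,\dots,p_m\}$,

$$\delta(W,\Pi)=\max_\mu\Big[\sum_i\mu_ig(p_i)-g\Big(\sum_i\mu_ip_i\Big)\Big],\tag{10}$$

where $\mu$ ranges over the pmfs on $[m]$. Furthermore,

$$\delta(W)=\max_p\Big[\sum_xp(x)g(e_x)-g(p)\Big].\tag{11}$$

Hence, a $p_X$-invariant optimal mapping exists if and only if $g$ is affine.

*Proof.* By Lemma 2, it suffices to consider vertex mappings. Their laws form a polytope, on which $\sum_i\mu_i[g(p_i)-J(p_i,K)]$ is affine. This expression is also linear in $\mu$, and $\sum_i\mu_iJ(p_i,K)=J(\sum_i\mu_ip_i,K)$ by (3). The minimax theorem gives (10), with the infimum attained.

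Since $g(p)-J(p,K)$ is convex in $p$, its maximum is at a point mass. Thus, (11) is (10) with $\Pi=\{e_x\}_{x\in\mathcal X}$. ∎

For an integer $r\ge1$, let $\omega(r)\ge0$ be the solution of

$$\omega e^{\omega+1}=r-1,$$

that is, the Lambert function evaluated at $(r-1)/e$. For $r\ge2$, define

$$\phi_r(\beta)\triangleq(1-\beta)\log\frac{(r-1)\beta}{1-\beta},\quad\beta\in(0,1),\qquad\phi_r(1)\triangleq0.$$

The next lemma is a standard consequence of Fano's inequality. It bounds the gap between the Shannon entropy and the min-entropy.

**Lemma 4.** Let $r\ge2$ and $\omega=\omega(r)$. If a pmf $a$ has at most $r$ mass points and its largest mass is $\beta$, then $H(a)+\log\beta\le\phi_r(\beta)$. Moreover, for any $\beta\in(0,1)$ and $t\triangleq(1-\beta)/\beta$,

$$0\le\omega-\phi_r(\beta)\le\frac{(t-\omega)^2}{\omega(1+t)}.\tag{12}$$

*Proof.* See Appendix C. ∎

**Theorem 2.** For every channel, $\delta(W)\le\omega(\operatorname{rank}(W))$.

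*Proof.* Let $r\triangleq\operatorname{rank}(W)$. If $r=1$, then $U=Y$ is private and the price is zero, so assume $r\ge2$. We bound (10) for arbitrary $\Pi$ and $\mu$, ignoring the indices with $\mu_i=0$.

Let $\bar p\triangleq\sum_i\mu_ip_i$, and let $q_i$ and $\bar q$ be the pmfs of $Y$ under $p_i$ and $\bar p$. Sums over $y$ are restricted to the support of $\bar q$. Let $V_i$ be a vertex mapping that is optimal for $p_i$, and denote its random posteriors under $p_i$ and $\bar p$ by

$$a_i\triangleq q_iV_i,\qquad\bar a_i\triangleq\bar qV_i.$$

The mapping $V_i$ can also be used under $\bar p$. Hence, by (3) and $\mathbb EV_i=\mathbf 1$,

$$\begin{aligned}g(p_i)-g(\bar p)&\le\sum_y\big(q_i(y)-\bar q(y)\big)\,\mathbb E[V_i(y)\log V_i(y)]\\&=\mathbb E\sum_y\big(a_i(y)-\bar a_i(y)\big)\log\bar a_i(y)-\sum_y\big(q_i(y)-\bar q(y)\big)\log\bar q(y).\end{aligned}$$

The last sum vanishes when averaged with the weights $\mu_i$. Therefore,

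$$\sum_i\mu_ig(p_i)-g(\bar p)\le\sum_i\mu_i\,\mathbb ET_i,\qquad T_i\triangleq\sum_y\big(a_i(y)-\bar a_i(y)\big)\log\bar a_i(y).\tag{13}$$

Since $a_i$ is a pmf and $\bar a_i$ has at most $r$ mass points, Lemma 4 gives

$$T_i\le\log\max_y\bar a_i(y)+H(\bar a_i)\le\omega(r).\qquad∎$$

The proof only compares $g(\bar p)$ with mappings designed for other priors. The following construction shows that, in the worst case, almost nothing is lost by doing so.

**Proposition 2.** Let $M,k,N$ be positive integers with $2k\le M$ and $N\ge2$. Put $\beta\triangleq k/M$ and $t\triangleq(1-\beta)/\beta$. There are a channel with $|\mathcal X|=M+N$ and a set $\Pi$ of $M$ priors such that

$$\delta(W,\Pi)\ge(1-\beta)\Big(1-\frac1N\Big)\log\Big(1+\frac Nt\Big)-\log\Big(1+\frac tN\Big).\tag{14}$$

*Proof.* Let $\mathcal X\triangleq\{x_1,\dots,x_M\}\cup\{x'_1,\dots,x'_N\}$. The alphabet $\mathcal Y$ consists of the pairs $(A,j)$, where $A$ is a $k$-subset of $[M]$ and $j\in[N]$, together with $N$ further symbols $*_1,\dots,*_N$. With $\gamma\triangleq1/(1+\beta(N-1))$, the channel is as follows.

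- Given $x_i$, the output is uniform on the pairs $(A,j)$ with $i\in A$.
- Given $x'_j$, with probability $\gamma$ the output is $(A,j)$ with $A$ uniform, and each $*_l$ with $l\ne j$ has probability $\beta\gamma$.

Let $\Pi\triangleq\{e_{x_1},\dots,e_{x_M}\}$, and let $\bar p$ be the average of these priors. Under $\bar p$, the output is uniform on all $R\triangleq N\binom Mk$ pairs.

*The value of $g(e_{x_i})$.* Fix $i$, and release a pair $(A',j')$ with $i\in A'$ according to the following rules.

1. If $Y=(A,j)$ and $i\in A$, release $Y$.
2. If $Y=(A,j)$ and $i\notin A$, draw $A'$ uniformly among the $k$-sets that contain $i$ and are disjoint from $A$. Draw $j'$ uniformly and independently.
3. If $Y=*_l$, draw $A'\ni i$ uniformly, and set $j'=l$.

We check that, for every input, the release is uniform on its $\beta R$ values. This is clear for $x_i$.

Under $x_h$ with $h\ne i$, the index $j'$ is uniform and independent of $A'$. We have $h\in A'$ exactly when rule 1 applies. This has probability $(k-1)/(M-1)$, as it does for a uniform $A'\ni i$. The law of $A'$ is invariant under the permutations of $[M]$ that fix $i$ and $h$, so $A'$ is uniform.

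Under $x'_j$, rule 1 yields $j'=j$ with probability $\beta\gamma$, rule 3 yields each other index with probability $\beta\gamma$, and rule 2 yields a uniform index. Hence, $j'$ is uniform. Given $j'$, the set $A'$ is uniform by invariance under the permutations that fix $i$.

The mapping is therefore private. It reveals $Y$ under $x_i$, so

$$g(e_{x_i})=\log(\beta R).\tag{15}$$

*A bound on $g(\bar p)$.* Let $v\in\mathcal V$. Let $\bar v(j)$ be the average of $v(A,j)$ over $A$, and let $\Sigma\triangleq\sum_lv(*_l)$. Averaging the constraints of the inputs $x_i$ gives $\sum_j\bar v(j)=N$. The constraint of $x'_j$ reads

$$\bar v(j)+\beta\big(\Sigma-v(*_j)\big)=1+\beta(N-1).$$

Summing over $j$ gives $\Sigma=N$, and hence $\bar v(j)=1-\beta+\beta v(*_j)$.

Under $\bar p$, the posterior of the index $j$ is $\bar v(\cdot)/N$. It is thus a mixture of the uniform pmf, with weight $1-\beta$, and some other pmf. By concavity, its entropy is smallest when the other pmf is a point mass. In that case, one mass equals $\beta'\triangleq\beta(1+t/N)$, and all the others equal $\beta t/N$. Therefore,

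$$g(\bar p)\le\log R+\beta'\log\beta'+(1-\beta')\log\frac{\beta t}N.\tag{16}$$

Substituting (15) and (16) in (10), with $\mu$ uniform, we get

$$\delta(W,\Pi)\ge(1-\beta')\log\frac Nt-\beta'\log\Big(1+\frac tN\Big).$$

This is (14), since $1-\beta'=(1-\beta)(1-1/N)$. ∎

**Theorem 3.** We have

$$\omega(n)-O\big(n^{-2/3}\log^2n\big)\le\delta_n\le\omega(n).$$

In particular, $\delta_n=\log n-\log\log n-1+o(1)$.

*Proof.* The upper bound is Theorem 2. For the lower bound, use Proposition 2 with $M=\lceil n^{1/3}\rceil$ and $N=n-M$. Let $\omega\triangleq\omega(N+1)$, and let $k$ be an integer nearest to $M/(1+\omega)$. For large $n$, we have $1\le k\le M/2$ and $|t-\omega|=O(\omega^2/M)$.

Since $t\ge1$, the right side of (14) is at least

$$\phi_{N+1}(\beta)-\frac{\log(N+1)+t}N\ge\omega-O\Big(\frac{\omega^2}{M^2}\Big)-O\Big(\frac{\log n}n\Big),$$

where we used (12). The identity $\omega(r)+\log\omega(r)=\log(r-1)-1$ gives

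$$\omega(n)-\omega(N+1)\le\log\frac{n-1}N=O(n^{-2/3}).$$

This proves the lower bound, and the same identity gives the stated expansion. ∎

Much of this price is incurred even when little is unknown. Let $\delta_{n,m}$ be the supremum of $\delta(W,\Pi)$ over $|\mathcal X|\le n$ and $|\Pi|\le m$.

**Theorem 4.** For every fixed $m\ge2$, as $n\to\infty$,

$$\delta_{n,m}=\Big(1-\frac1m\Big)\log\frac n{m-1}+o(1).$$

*Proof.* The lower bound is (14) with $M=m$, $k=1$ and $N=n-m$.

For the upper bound, we return to (13) and use the fact that $\bar a_i\ge\mu_ia_i$. We claim that

$$T_i\le\max_{\beta\in[\mu_i,1]}\phi_{n+1}(\beta).\tag{17}$$

If $\mu_i=1$, then $T_i=0$. If $\max_y\bar a_i(y)\ge\mu_i$, then (17) follows from Lemma 4. In the remaining case, write $\bar a_i=\mu_ia_i+(1-\mu_i)a'$, where $a'$ is a pmf with at most $n$ mass points. Using $(1-\mu_i)a'\le\bar a_i<\mu_i$, we obtain

$$T_i=(1-\mu_i)\sum_y\big(a_i(y)-a'(y)\big)\log\bar a_i(y)\le(1-\mu_i)\Big(\log\frac{\mu_i}{1-\mu_i}+H(a')\Big)\le\phi_{n+1}(\mu_i).$$

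This proves (17).

Let $\beta_i$ attain the maximum in (17), with $\beta_i\triangleq1$ if $\mu_i=0$. Since $\phi_{n+1}(\beta)=(1-\beta)\log n+\phi_2(\beta)$, the right side of (13) is at most

$$\Big(1-\frac1m-d\Big)\log n+\sum_i\mu_i\phi_2(\beta_i),\qquad d\triangleq\sum_{i=1}^m\Big(\mu_i-\frac1m\Big)^2+\sum_{i=1}^m\mu_i(\beta_i-\mu_i)\ge0.$$

Note that $\phi_2\le\omega(2)<1$. If $d\ge(\log n)^{-1/2}$, the bound is at most $(1-\frac1m)\log n-\sqrt{\log n}+1$, which is below the claimed value for large $n$. Otherwise, all the $\mu_i$ and $\beta_i$ equal $\frac1m+o(1)$, and $\sum_i\mu_i\phi_2(\beta_i)=-(1-\frac1m)\log(m-1)+o(1)$. ∎

**Remark 3.** These lower bounds do not require extremely rare private symbols. For a vertex mapping, $J(e_x,K)$ lies between $H(Y|X=x)-\log n$ and $H(Y|X=x)$. By linearity, mixing a prior with the uniform pmf, with weight $\eta$, reduces the loss of a vertex mapping by at most $2\eta\log n$. Taking $\eta=1/\log^2n$ shows that Theorems 3 and 4 hold, up to $o(1)$, for priors whose masses are all at least $1/(n\log^2n)$.

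Finally, we consider the relative loss, which is the relevant measure when $g$ is small.

**Proposition 3.** For every channel with $|\mathcal X|=n$, there is a private mapping with $J(p,K)\ge g(p)/n$ for all $p$. If $n/3$ is a power of two, there is a channel for which no factor larger than $3/n$ can be guaranteed.

*Proof.* Choose $x$ uniformly and independently of the data, and release it together with the output of a mapping that is optimal for $e_x$. By the linearity of $J$ and the convexity of $g$,

$$J(p,K)\ge\frac1n\sum_xp(x)g(e_x)\ge\frac{g(p)}n.$$

For the converse, let $n=3m$, and let $\mathbf B$ be an $m\times m$ Hadamard matrix. The outputs are $(i,\sigma)$ and $*_{j,\sigma}$, and the inputs are $x_i$ and $x_{j,\sigma}$, for $i,j\in[m]$ and $\sigma=\pm1$. Given $x_i$, the output is uniform on $\{(i,1),(i,-1)\}$. Given $x_{j,\sigma}$, it is uniform on $\{(i,\sigma B_{ji})\,|\,i\in[m]\}\cup\{*_{j,\sigma}\}$.

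The elements of $\mathcal V$ are then exactly the vectors

$$v(i,\sigma)=1+\sigma f_i,\qquad v(*_{j,\sigma})=1-\sigma(\mathbf Bf)_j,$$

with $\|f\|_\infty\le1$ and $\|\mathbf Bf\|_\infty\le1$. Letting $f$ be the $i$-th unit vector with a uniform random sign gives $g(e_{x_i})=\log2$. On the other hand, every feasible $f$ has $\|f\|_2^2=\|\mathbf Bf\|_2^2/m\le1$. Expanding (3) in a power series, any private mapping satisfies

$$\sum_iJ(e_{x_i},K)=\mathbb E\sum_i\sum_{l\ge1}\frac{f_i^{2l}}{2l(2l-1)}\le\mathbb E\|f\|_2^2\,\log2\le\log2.$$

Hence, $J(e_{x_i},K)\le g(e_{x_i})/m$ for some $i$. By Remark 1, no factor larger than $1/m$ can hold on the priors of full support either. ∎

## V. Numerical results

Table I evaluates the bounds of Section IV. The second column is (14) with $(M,k)=(2,1)$. The third column is (14) with the indicated $(M,k)$. In both, $N=n-M$. Lower bounds are rounded down and upper bounds are rounded up.

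**Table I.** The price of $p_X$-invariance in the public data model, in nats.

| $n$ | Lower bound on $\delta_{n,2}$ | Lower bound on $\delta_n$ | $(M,k)$ | Upper bound $\omega(n)$ | Earlier bound $\log n$ |
|---|---|---|---|---|---|
| $10^2$ | 2.263 | 2.564 | (4, 1) | 2.629 | 4.606 |
| $10^3$ | 3.448 | 4.407 | (5, 1) | 4.421 | 6.908 |
| $10^4$ | 4.604 | 6.357 | (7, 1) | 6.361 | 9.211 |
| $10^6$ | 6.907 | 10.467 | (23, 2) | 10.468 | 13.816 |

The bounds on $\delta_n$ are within 0.07 nats of each other already at $n=100$. Also, (14) with $(M,k,N)=(2,1,11)$ exceeds 1.04. Thus, with thirteen private symbols and two candidate priors, a curator who sees only $Y$ can face a higher price than is possible in the full data model for any channel.

## VI. Conclusions

Perfect privacy can be guaranteed without knowing the distribution of the private data, and this paper has quantified the utility that such a curator gives up. The worst-case loss is one nat under full data observation, and $\log n-\log\log n-1+o(1)$ nats under public data observation. The exact rate at which $\Delta_n$ approaches one, and the full data price for a fixed number of candidate priors, remain open.

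## Appendix A

We prove the upper bound in (4). For a prior $p$, define

$$\pi(y,t)\triangleq p\{x\,|\,W(y|x)\ge t\},\qquad\Phi(p)\triangleq-\sum_y\int_0^1\pi(y,t)\log\pi(y,t)\,dt.$$

By [9, Proposition 1] (see also [11, Theorem 4], where $\Phi$ is called the functional information), every representation satisfies $H(F(X)|F)\ge\Phi(p)$. By Lemma 1, $G(p)\le H(Y)-\Phi(p)$.

Let $\mathcal R\triangleq\{(y,t)\,|\,0<t\le\max_xW(y|x)\}$, whose total length $\Lambda$ satisfies $1\le\Lambda\le n$. Let $(Y_i,T_i)$, $i\ge1$, be i.i.d. uniform on $\mathcal R$ and independent of $X$. Let $\tau(x)$ be the first $i$ with $T_i\le W(Y_i|x)$. Then $F(x)\triangleq Y_{\tau(x)}$ is a representation that does not depend on $p$.

Put $\pi_i\triangleq\pi(Y_i,T_i)$. Let $\ell_i\triangleq-\log\pi_i$ if $T_i\le W(Y_i|X)$, and $\ell_i\triangleq-\log(1-\pi_i)$ otherwise. The numbers $\pi_i\prod_{j<i}(1-\pi_j)$ sum to at most one. Using them as a coding distribution for $\tau(X)$ given the sequence, as in [10], we get

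$$H(F(X)|F)\le\sum_{i\ge1}\mathbb E\big[\mathbb 1_{\{\tau(X)\ge i\}}\,\ell_i\big].$$

Given any value of $X$, the event $\{\tau(X)\ge i\}$ has probability $(1-1/\Lambda)^{i-1}$ and is independent of $(Y_i,T_i)$. Hence, the right side equals

$$\Lambda\,\mathbb E\ell_1=\int_{\mathcal R}H_b(\pi)=\Phi(p)-\int_{\mathcal R}(1-\pi)\log(1-\pi).$$

Since $\int_{\mathcal R}\pi=1$, Jensen's inequality bounds the excess over $\Phi(p)$ by

$$-(\Lambda-1)\log\Big(1-\frac1\Lambda\Big)=1-\sum_{j\ge1}\frac{\Lambda^{-j}}{j(j+1)}\le1-\frac1{2n}.$$

## Appendix B

Choose each $z_{L,j,t}$ independently and uniformly in $L$. Fix $B$, and let $\lambda\triangleq|B|/Q^2$. For given $(L,j,b)$, let $\beta_t\triangleq|B\cap(b+ta_L+L)|/Q$. The probability that $S_x$ misses $B$ is

$$\prod_t(1-\beta_t)\ge e^{-\sum_t\beta_t}-\frac12\sum_t\beta_t^2.$$

The inequality follows by replacing the factors one at a time, using $0\le e^{-\beta}-(1-\beta)\le\beta^2/2$.

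For uniform $(L,b)$, the set $b+ta_L+L$ is uniform among the $Q^2D$ affine lines. It contains a given point with probability $Q^{-2}$, and two given distinct points with probability $1/(Q^2D)\le Q^{-4}$. Hence,

$$\mathbb E\beta_t=\frac\lambda Q,\qquad\mathbb E\beta_t^2\le\frac{\lambda+\lambda^2}{Q^2}.$$

By Jensen's inequality, the expectation of the left side of (5) is at most $1-e^{-\lambda}+(\lambda+\lambda^2)/(2Q)$.

The left side of (5) is an average of $DQ^3\ge Q^5$ independent $[0,1]$-valued variables, one for each $(L,j)$. By Hoeffding's inequality, it exceeds its expectation by more than $1/Q$ with probability at most $e^{-2Q^3}$. There are $2^{Q^3}$ sets $B$, so for some choice of the vectors this happens for none of them.

For that choice, (5) holds whenever $\lambda\le\log Q$. If $\lambda>\log Q$, the right side of (5) exceeds one.

## Appendix C

By Fano's inequality, $H(a)\le H_b(\beta)+(1-\beta)\log(r-1)$. Adding $\log\beta$ gives the first claim.

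For the second, substituting $r-1=\omega e^{\omega+1}$ in $\phi_r(\beta)=\frac t{1+t}\log\frac{r-1}t$ gives

$$(1+t)\big(\omega-\phi_r(\beta)\big)=\omega-t+t\log\frac t\omega.$$

Now (12) follows from $1-\frac\omega t\le\log\frac t\omega\le\frac t\omega-1$.
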